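# Randomized Principal Pivot Algorithms on the P-Cubes of Random Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every tournament on $n$ players determines a linear complementarity problem with a P-matrix whose entries are 0, 1 and 2. The transitive tournament yields the Klee-Minty cube, and every other tournament yields a cube with directed cycles. We compare three randomized pivot algorithms on these cubes. For each fixed $\beta>0$ and almost all tournaments, RANDOM-PERMUTATION and RANDOM-FACET finish within $2^{\beta n}$ pivots with high probability. On the same problems RANDOM-EDGE, started at the origin, needs at least $2^{cn}$ pivots with high probability, where $c>0$ is an absolute constant.

## 1 Introduction and terminology

The *linear complementarity problem* (LCP) with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ asks for $w,z\ge0$ satisfying $w-Mz=q$ and $w^Tz=0$. It has exactly one solution when $M$ is a *P-matrix*, that is, when all principal minors of $M$ are positive [19]. Stickney and Watson [20] represented a nondegenerate problem of this kind by an orientation of the $n$-cube, called a *P-cube*. A principal pivot algorithm follows directed edges until it arrives at the sink.

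Morris [15] discussed three such algorithms: RANDOM-EDGE, RANDOM-FACET and RANDOM-PERMUTATION. He built P-cubes with many directed cycles on which RANDOM-EDGE takes more than $\frac{n-1}{2}!$ pivots on average. Two older examples appear in his paper, both with $q=(-1,\dots,-1)^T$. For $n=3$ their matrices are

$$\begin{pmatrix}1&2&2\\0&1&2\\0&0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&2&0\\0&1&2\\2&0&1\end{pmatrix}.$$

The first belongs to Murty's sequence [16] and gives the Klee-Minty cube. The second, from [20], gives the smallest P-cube with a directed cycle. Each has the form $I+2A$, where $A$ is the adjacency matrix of a tournament. We will see that every tournament $T$ gives a P-cube $Q_T$ in this way. Our question is how the three algorithms compare on a typical member of this family.

We say that *almost all* tournaments have a property if the fraction of the $2^{\binom n2}$ tournaments on $\{1,\dots,n\}$ that lack it is exponentially small in $n$.

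THEOREM **1.1** *There is a constant $c>0$ such that, for each fixed $\beta>0$, almost all tournaments $T$ have the following properties.*

1. *From every starting vertex of $Q_T$, each of RANDOM-PERMUTATION and RANDOM-FACET makes at most $2^{\beta n}$ pivots, except with exponentially small probability.*
2. *From the origin, RANDOM-EDGE makes at least $2^{cn}$ pivots, except with exponentially small probability. From every vertex other than the sink, its expected number of pivots is at least $2^{cn}$.*

The bound $e^{2\sqrt n}$ for the algorithms in part 1 assumes that the cube is acyclic (see [8], [15]), and so does the faster algorithm of Hansen and Zwick [11]. The sink-finding algorithms of Szabó and Welzl [21] allow cycles, but their bounds are exponential. Foniok, Fukuda, Gärtner and Lüthi [6] proved a quadratic bound for RANDOM-PERMUTATION on Morris's cubes, and noted that it was unknown whether the subexponential bound survives the presence of cycles. Part 1 gives a subexponential bound, in the weaker sense of $2^{o(n)}$, for almost all members of a large family of cyclic cubes.

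The lower bounds for RANDOM-EDGE in [7], [10], [14] and [15] come from instances designed to defeat it. Part 2 shows that tossing a coin for each pair of indices is enough. It may be compared with the polynomial average-case bounds of [1] and [22], which concern Lemke-type methods in other random models.

Section 2 introduces the cubes $Q_T$. Section 3 gives conditions on a P-cube that make RANDOM-EDGE slow, and conditions that limit the branching of the other two algorithms. Section 4 contains estimates for random matrices, and Section 5 uses them to verify both kinds of condition.

## 2 Tournament cubes

Write $\mathbf 1$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm or the associated operator norm. Given a tournament $T$, let $M_{ii}=1$. For $i\ne j$, let $M_{ij}=2$ if $j$ beats $i$, and $M_{ij}=0$ otherwise. Then

$$M=\mathbf 1\mathbf 1^T+K,$$

where $K$ is skew-symmetric with entries $\pm1$ off the diagonal. We take $q=-\mathbf 1$.

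The *basic solution* at $u\in\{0,1\}^n$ is the solution of $w-Mz=q$ with $z_i=0$ when $u_i=0$ and $w_i=0$ when $u_i=1$. Put $y=w+z$, and let $u\oplus i$ be the neighbor of $u$ that differs from it in component $i$. In $Q_T$, the edge joining them leaves $u$ if and only if $y_i<0$. We call $u$ *even* or *odd* according to its number of ones. With $\tau=1-\mathbf 1^Tz$, the basic solution satisfies

$$w=Kz-\tau\mathbf 1. \tag{1}$$

The parity argument in the next proof is familiar from the theory of tournament games [5], [12].

PROPOSITION **2.1** *The matrix $M$ is a P-matrix, and $y$ has no zero component at any vertex. At even vertices $\tau=1$, and at odd vertices $\tau=0$.*

Proof Since $M\equiv I \pmod 2$, every principal minor is odd. Since $x^TMx=(\mathbf 1^Tx)^2\ge0$, no principal submatrix has a negative real eigenvalue. The minors are therefore positive.

The vector $y$ solves a square system whose matrix is congruent to $I$ and whose right side is congruent to $\mathbf 1$, modulo 2. By Cramer's rule, the $y_i$ are odd integers divided by a common odd integer. From (1) we get $0=z^Tw=-\tau(1-\tau)$, so $\mathbf 1^Tz$ is 0 or 1. A sum of these fractions can be 0 only if the number of terms is even, and can be 1 only if that number is odd. ■

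The origin is the source of $Q_T$. At any other even vertex, $z$ is nonzero and has sum zero, so it has a negative component. Hence the sink is odd, and there we have

$$z\ge0,\qquad \mathbf 1^Tz=1,\qquad Kz\ge0.$$

Thus the sink is the support of the optimal strategy in the tournament game. For the distribution of this support when $T$ is random, see [2] and [4].

If $T$ is transitive, then $Q_T$ is the Klee-Minty cube, on which RANDOM-EDGE takes $O(n^2)$ expected pivots [9]. Otherwise $T$ contains a directed triangle. Each directed triangle spans a 3-face at the origin that is a copy of the cyclic cube of [20]. For a random tournament, one quarter of the 3-faces at the origin are of this kind on average.

## 3 Three randomized algorithms

In this section $Q$ is any $n$-dimensional P-cube. We use only the fact that each face has a unique sink [20]. Distance means Hamming distance.

RANDOM-EDGE leaves each vertex along a uniformly chosen outgoing edge. A vertex of large outdegree near the sink tends to send it away from the sink. It turns out to be enough that every second vertex is of this kind.

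THEOREM **3.1** *Let $r>0$, and suppose that every vertex at odd distance from the sink has outdegree at least $11r$. If RANDOM-EDGE starts at distance $k\ge1$ from the sink, then for every positive integer $L$, the probability that it makes fewer than $L$ pivots is at most $2^{-k}+L2^{-r}$.*

Proof Let $u$ be at odd distance $l\le r$ from the sink, with outdegree $d\ge11l$. A pivot from $u$ moves toward the sink with probability at most $l/d\le 1/11$.

Let $O$ be the set of indices of edges that leave $u$ and lead away from the sink, so that $|O|\ge d-l$. For $j\in O$, let $m_j$ count the $i\in O\setminus\{j\}$ for which edge $i$ leaves $u\oplus j$. Each pair $\{i,j\}\subseteq O$ contributes to $m_i$ or to $m_j$, since otherwise $u\oplus i$ and $u\oplus j$ would be two sinks of a 2-face. Any $h$ of the numbers $m_j$ therefore have sum at least $\binom h2$. It follows that fewer than $2l$ of them are less than $l$.

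If $m_j\ge l$, then at least $l$ of the edges leaving $u\oplus j$ lead away from the sink. At most $l$ lead toward it, because edge $j$ enters $u\oplus j$. So the next two pivots from $u$ both lead away from the sink with probability at least $\frac{d-3l}{2d}\ge\frac4{11}$.

Suppose that $k$ is odd. Let $X_m$ be the distance from the sink after $2m$ pivots, with the convention that $X_m=-1$ once the sink has been reached. Then $X_{m+1}-X_m\in\{-2,0,2\}$, and the value $-2$ requires the first of the two pivots to move toward the sink. When $1\le X_m\le r$, the conditional expectation of $2^{-X_{m+1}}$ is at most

$$2^{-X_m}\left(1+3\cdot\tfrac1{11}-\tfrac34\cdot\tfrac4{11}\right)=2^{-X_m}.$$

When $X_m>r$, the quantity $2^{-X_m}$ can increase by at most $3\cdot2^{-r}$. Hence

$$2\Pr[X_m=-1]\le \mathbb E\,2^{-X_m}\le2^{-k}+3m2^{-r}.$$

Taking $m=\lfloor L/2\rfloor$ gives the bound $2^{-k-1}+L2^{-r}$. If $k$ is even, apply this bound after the first pivot, when the distance is at least $k-1$. ■

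Here is an explicit application. For a prime $n\equiv3\pmod4$, the *Paley tournament* has $i$ beating $j$ when $i-j$ is a nonzero square modulo $n$. Its matrix satisfies $K\mathbf 1=0$ and $K^TK=nI-\mathbf 1\mathbf 1^T$.

COROLLARY **3.2** *On the cube of the Paley tournament, RANDOM-EDGE started at the origin makes at least $2^{\sqrt n/23}$ pivots, with probability tending to 1.*

Proof The sink is $(1,\dots,1)$. At an even vertex other than the origin, both $z$ and $Kz$ have sum zero, and $\|Kz\|=\sqrt n\|z\|$. Suppose that they have $a$ and $b$ negative components, respectively. Then $\|z\|_1\le2\sqrt a\|z\|$ and $\|Kz\|_1\le2\sqrt b\|Kz\|$. Since $\|Kz\|_\infty\le\|z\|_1$,

$$\|Kz\|^2\le\|Kz\|_1\|z\|_1\le4\sqrt{ab}\,\|Kz\|\,\|z\|.$$

By (1), the outdegree is at least $a+b\ge2\sqrt{ab}\ge\sqrt n/2$. Apply Theorem 3.1 with $r=\sqrt n/22$. ■

The other two algorithms are recursive. A *call* receives a face $G$ and a vertex of $G$, and pivots to the sink of $G$. The *free set* $F$ of the call is the set of components that vary on $G$. A call with $F=\emptyset$ does nothing.

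RANDOM-PERMUTATION orders the indices at random once, and always pivots on the first index whose edge leaves the current vertex. In recursive form, a call takes the last index $j$ of $F$ and makes a subcall on the facet through the current vertex on which component $j$ is fixed. If this does not reach the sink of $G$, it pivots on $j$ and makes a second subcall on the opposite facet.

For RANDOM-FACET we use the version in [15]. A call repeats the following until it reaches the sink of $G$. If just one edge of $G$ leaves the current vertex, it pivots along that edge. Otherwise it chooses $j\in F$ uniformly, independently of earlier choices, and makes a subcall on the facet through the current vertex on which component $j$ is fixed.

In both algorithms we refer to the choice of $j$ as a *draw*. Let $s$ be the sink of $G$. For $j\in F$, let $s^j$ be the sink of the facet on which component $j$ differs from $s_j$, and put

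$$D(j)=\{i\in F\setminus\{j\}: s^j_i\ne s_i\}.$$

A draw $j$ is *wrong* if the current vertex differs from $s$ in component $j$. After a draw that is not wrong, the subcall returns $s$. After a wrong draw it returns $s^j$, and the pivot on $j$ leads to a vertex that differs from $s$ exactly on $D(j)$.

A vertex whose only outgoing edge in $G$ has index $j$ must be $s^j$. Thus every pivot made by the call itself, outside its subcalls, moves toward $s$. At most $n$ such pivots precede the first subcall or follow any one subcall. The total number of pivots is therefore at most $2n$ times the total number of calls.

LEMMA **3.3** *For either algorithm, a call on a $k$-dimensional face gives rise to fewer than $2\cdot4^k$ calls in expectation, including itself.*

Proof We cannot have both $i\in D(j)$ and $j\in D(i)$. If we did, $s^i$ and $s^j$ would both be the sink of the face of $G$ on which components $i$ and $j$ differ from those of $s$. That vertex would have no outgoing edge in $G$, although it is not $s$. Two independent draws $i,j$ therefore satisfy $j\in D(i)$ with probability less than $1/2$.

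Number the draws of a call of RANDOM-FACET $j_0,j_1,\dots$. Subcall number $a$ is made only if $j_0,\dots,j_{a-1}$ are all wrong. This requires $j_1\in D(j_0)$, $j_3\in D(j_2)$, and so on. The expected number of subcalls is thus at most $\sum_{a\ge0}2^{-\lfloor a/2\rfloor}=4$. Induction on $k$ gives the bound $1+4+\dots+4^k$. A call of RANDOM-PERMUTATION always makes at most two subcalls. ■

To do better we need most of the sets $D(j)$ to be small.

DEFINITION **3.4** *Let $\varepsilon>0$. An index $j\in F$ is exceptional for the face $G$ if $|D(j)|>\varepsilon n$. A set $F$ is $\varepsilon$-stable if every face with free set $F$ has at most $\varepsilon n$ exceptional indices.*

Number the subcalls of each call $0,1,2,\dots$. A call of dimension $n-l$ then has an *address* $(a_1,\dots,a_l)$, which lists the subcall numbers leading to it from the initial call. The *rank* of the address is $a_1+\dots+a_l$.

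We may make the draws for all addresses in advance, whether or not the corresponding calls take place. For RANDOM-PERMUTATION, all addresses of the same length share one draw. Each address of length $l$ then has a free set, which is uniformly distributed among the sets of size $n-l$. It does not depend on the cube or on the starting vertex.

LEMMA **3.5** *Let $0<\delta,\varepsilon\le1$. Fix a starting vertex, and an address of rank $2h$ and length at most $(1-\delta)n$. For either algorithm, the probability that the call with this address is made, and that all calls above it have $\varepsilon$-stable free sets, is at most $2^{n+2h}(2\varepsilon/\delta)^h$.*

Proof List, in order, the draws made by the calls above the given address on the way to it. At level $i$, RANDOM-FACET makes $a_i+1$ draws, of which the first $a_i$ must be wrong. RANDOM-PERMUTATION makes one draw, which must be wrong if $a_i=1$, and it never uses an address with $a_i>1$. So there are at most $n+2h$ draws in the list, and $2h$ specified ones must be wrong. We say that these are *marked*.

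A completed subcall returns the sink of its face. Hence the face and the current vertex at each listed draw are determined by the earlier listed draws. Given those draws, the next one is uniform on the free set.

Call a listed draw an *accident* if its free set is $\varepsilon$-stable and one of the following holds:

- the index drawn is exceptional;
- the draw is wrong, and the current vertex is within distance $\varepsilon n$ of the sink of the current face.

Each free set has at least $\delta n$ elements, so each draw is an accident with conditional probability at most $2\varepsilon/\delta$.

Suppose that the event in the lemma occurs, and consider two consecutive marked draws. If the first is not exceptional, then after its subcall and pivot the current vertex is within $\varepsilon n$ of the sink. Later draws that are not wrong keep the same sink and do not increase the distance to it. The next wrong draw is therefore an accident, and it comes no later than the second marked draw.

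Grouping the marked draws into $h$ disjoint consecutive pairs, we find $h$ different accidents. There are at most $2^{n+2h}$ choices for their positions in the list, and each choice has probability at most $(2\varepsilon/\delta)^h$. ■

## 4 Random skew-symmetric sign matrices

From now on $T$ is uniformly random, so the $K_{ij}$ with $i<j$ are independent signs. All parameters are fixed, and $n$ is assumed to be large in terms of them.

We use the division into compressible and incompressible vectors from [13] and [17]. Lemma 4.3 is in the spirit of the no-gaps theorem of Rudelson and Vershynin [18]. We need a version that holds for exponentially many basic solutions at once, so we give a proof. Recall that for $0<\rho\le1$, the unit sphere in $\mathbb R^m$ has a $\rho$-net with at most $(1+2/\rho)^m\le(3/\rho)^m$ points.

LEMMA **4.1** *With probability at least $1-e^{-3n}$, we have $\|K\|\le8\sqrt n$.*

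Proof For unit vectors $x$ and $x'$,

$$x^TKx'=\sum_{i<j}K_{ij}(x_ix'_j-x_jx'_i),$$

and the squares of the coefficients sum to at most 1. By Hoeffding's inequality, this exceeds $4\sqrt n$ with probability at most $e^{-8n}$. The norm of $K$ is at most twice the maximum of $x^TKx'$ over pairs from a $\frac14$-net, and there are at most $81^n$ such pairs. ■

Given $\mu,\rho>0$, a nonzero vector $z$ is *compressible* if it lies within $\rho\|z\|$ of a vector with at most $\mu n$ nonzero components. Otherwise it is *incompressible*.

LEMMA **4.2** *Let $0<\delta\le1$ and $\rho=\sqrt\delta/400$. There is $\mu\in(0,\delta/5]$ such that, for each fixed $F\subseteq\{1,\dots,n\}$ with $|F|\ge\delta n$, the following holds with probability at least $1-2e^{-\delta n/480}$: every compressible $z$ has $(Kz)_j<0$ for at least $\delta n/40$ indices $j\in F$.*

Proof Choose $\mu\le\delta/5$ so small that $(3e/(\rho\mu))^\mu\le e^{\delta/480}$. For each set $S$ of $\lfloor\mu n\rfloor$ indices, take a $\rho$-net of the unit vectors supported on $S$. Together these nets have at most $e^{\delta n/480}$ points. Every compressible unit vector is within $3\rho$ of one of them.

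Fix a point $x$ of the net for $S$. The variables $(Kx)_j$, $j\in F\setminus S$, are independent and symmetric, with second moment 1 and fourth moment at most 3. By the Paley-Zygmund inequality, each is at most $-\frac12$ with probability at least $3/32$. There are at least $4\delta n/5$ of them. By Chernoff's bound, at least $\delta n/20$ of them are at most $-\frac12$, except with probability $e^{-\delta n/240}$.

With the stated probability, this holds for all net points and $\|K\|\le8\sqrt n$. If $\|z-x\|\le3\rho$, then at most $4(24\rho)^2n<\delta n/40$ components of $K(z-x)$ have absolute value $\frac12$ or more. The lemma follows. ■

LEMMA **4.3** *Let $0<\mu,\rho,\varepsilon\le1$. There is $t>0$ such that the following holds with probability at least $1-2e^{-n}$. For every incompressible unit vector $z$ and every $\theta\in[0,\sqrt n]$, at most $(1+\varepsilon)n$ of the $2n$ numbers*

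$$\sqrt n\,z_i,\qquad (Kz)_i-\theta\qquad(i=1,\dots,n)$$

*have absolute value less than $t$.*

Proof Let $t\le\rho/2$. Suppose that $\|K\|\le8\sqrt n$ and that $(z,\theta)$ violates the conclusion. Round each component of $z$ toward zero to a multiple of $t/\sqrt n$, obtaining $x$. Round $\theta$ down to a multiple $\theta'$ of $t$. Let $m$ be the number of nonzero components of $x$.

Exactly $n-m$ of the numbers $\sqrt n z_i$ are less than $t$ in absolute value, so more than $m+\varepsilon n$ of the numbers $(Kz)_i-\theta$ are. Since $\|K(z-x)\|\le8t\sqrt n$, at most $\varepsilon n/4$ components of $K(z-x)$ exceed $16t/\sqrt\varepsilon$ in absolute value. With $\Lambda=2+16/\sqrt\varepsilon$, we conclude that

$$|(Kx)_j-\theta'|\le\Lambda t\quad\text{for at least } m+3\varepsilon n/4\text{ indices }j. \tag{2}$$

Since $z$ is incompressible, more than $\mu n$ of its components exceed $\rho/\sqrt n$ in absolute value. The corresponding components of $x$ exceed $b=\rho/(2\sqrt n)$ in absolute value.

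We now bound the probability of (2) for a fixed $\theta'$ and a fixed $x$ with this last property. Let $\sigma=\min\{\mu,\varepsilon/4\}$, and choose a set $S$ of $\lfloor\sigma n\rfloor$ indices with $|x_i|>b$. Condition on the entries of $K$ that have both indices outside $S$. The variables $(Kx)_j$, $j\notin S$, are then independent, and each is a constant plus $\sum_{i\in S}K_{ji}x_i$.

By Erdős's form of the Littlewood-Offord lemma [3], such a sum lies in a given interval of length $2b$ with probability at most $|S|^{-1/2}$. Each $j\notin S$ thus satisfies the inequality in (2) with probability at most

$$(\Lambda t/b+1)\,|S|^{-1/2}\le Ct,\qquad C=\frac{3\Lambda}{\rho\sqrt\sigma},$$

for large $n$. Note that $C$ does not depend on $t$. If $Ct\le1$, the probability of (2) is at most $2^n(Ct)^{m+\varepsilon n/2}$.

It remains to count the pairs $(x,\theta')$. The vector $\sqrt n\,x/t$ is integral and has $\ell_1$-norm at most $n/t$. For a given $m$, there are at most $3^n$ choices of its sign pattern. There are at most $(n/t)^m/m!\le e^nt^{-m}$ choices for the absolute values of its nonzero components. Summing over $m$, $x$ and $\theta'$ gives a total probability of at most

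$$n\left(\sqrt n/t+1\right)\left(6eC^2t^{\varepsilon/2}\right)^n.$$

For a small enough fixed $t$ and large $n$, this is less than $e^{-n}$. Lemma 4.1 completes the proof. ■

## 5 Almost all tournament cubes

We first verify the condition in Definition 3.4. The idea is that a large set $D(j)$ forces the basic solution at the sink to be very large in component $j$, which can happen for only a few $j$.

PROPOSITION **5.1** *Let $0<\delta,\varepsilon\le1$. For large $n$, each fixed set $F$ with $|F|\ge\delta n$ is $\varepsilon$-stable in $Q_T$ with probability at least $1-e^{-\delta n/500}$.*

Proof With the stated probability we have the conclusions of Lemma 4.1, of Lemma 4.2 for $F$, and of Lemma 4.3 for the same $\mu,\rho$ with $\varepsilon/4$ in place of $\varepsilon$. Assume all three. Let $G$ be any face with free set $F$, and let $s$ be its sink.

Let $u$ be $s$ or one of the vertices $s^j$. Its basic solution has $w_i\ge0$ for all but at most one $i\in F$. Hence $z\ne0$, and by (1), $(Kz)_i\ge0$ for those $i$. Lemma 4.2 shows that $z$ is incompressible. Define

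$$\hat y_i=\begin{cases}\sqrt n\,z_i/\|z\|&\text{if }u_i=1,\\ w_i/\|z\|&\text{if }u_i=0.\end{cases}$$

Every component of $Kz$ is at most $\sqrt n\|z\|$ in absolute value, and $\tau=(Kz)_i$ whenever $u_i=1$. It follows that $\tau/\|z\|\in[0,\sqrt n]$ and that $|\hat y_i|\le2\sqrt n$ for all $i$.

Apply Lemma 4.3 to $z/\|z\|$ and $\theta=\tau/\|z\|$. Of the $2n$ numbers in that lemma, $n$ are zero by complementarity, and the others are the $\hat y_i$. So at most $\varepsilon n/4$ of the $\hat y_i$ have absolute value less than $t$.

Now let $(w,z)$ and $(w',z')$ be the basic solutions at $s$ and $s^j$. These vertices differ exactly on $D(j)\cup\{j\}$, so

$$0\le(z-z')^TM(z-z')=(z-z')^T(w-w')=-\sum_{i\in D(j)\cup\{j\}}y_iy'_i.$$

Each product on the right has one factor from a $z$-vector and one from a $w$-vector. Passing to $\hat y$ and $\hat y'$ therefore multiplies all the products by the same positive number. Since $\hat y_j>0$, we get

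$$\sum_{i\in D(j)}\hat y_i\hat y'_i\le\hat y_j|\hat y'_j|\le2\sqrt n\,\hat y_j.$$

All the factors on the left are positive. If $j$ is exceptional, at least $\varepsilon n/2$ of the products are at least $t^2$, and hence $\hat y_j\ge\varepsilon t^2\sqrt n/4$.

On the other hand, at $s$ we have $0\le w_i\le(Kz)_i$ for every $i\in F$, so

$$\sum_{i\in F}\hat y_i^2\le n+\|K\|^2\le65n.$$

The number of exceptional indices is therefore at most $1040/(\varepsilon^2t^4)$, which is less than $\varepsilon n$ for large $n$. ■

The exponent $\delta/500$ does not depend on $\varepsilon$. This allows us to choose $\varepsilon$ last in the following argument.

Proof of Theorem 1.1, part 1. Choose $\delta\in(0,1)$ with $e^{2\delta}\le2^\beta$, and put $m=\lceil\delta n\rceil$. For $\gamma\in(0,\frac14)$, put $h=\lceil\gamma n\rceil$. Let $\mathcal A$ be the set of addresses of length at most $n-m$ and rank at most $2h$. Choose $\gamma$ so small that, for large $n$,

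$$|\mathcal A|\le(n+1)\binom{n+2h}{2h}\le e^{\delta n/1000}.$$

Finally, choose $\varepsilon$ so that $(2\varepsilon/\delta)^\gamma=1/16$. We exclude three events.

The first is that some address in $\mathcal A$ has a free set that is not $\varepsilon$-stable. These free sets are independent of $T$. By Proposition 5.1, the event has probability at most $e^{-\delta n/1000}$ over the choice of $T$ and the draws. By Markov's inequality, for all but a fraction $e^{-\delta n/2000}$ of the tournaments, its probability over the draws alone is at most $e^{-\delta n/2000}$. The event does not involve the starting vertex. Fix such a tournament and any starting vertex.

The second is that the first event does not occur, and yet a call of dimension at least $m$ and rank at least $2h$ is made. Passing from a subcall to the preceding subcall of the same call lowers the rank by one. Passing from subcall number 0 to the call that made it preserves the rank. So some call of dimension at least $m$ has rank exactly $2h$. Its address and those of the calls above it lie in $\mathcal A$. By Lemma 3.5, the second event has probability at most

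$$|\mathcal A|\,2^{n+2h}\,16^{-n}\le|\mathcal A|\,4^{-n}.$$

For the third, consider the calls of dimension $m$ with addresses in $\mathcal A$, and let $Y$ be the total number of calls to which they give rise. Lemma 3.3 gives $\mathbb EY\le2\cdot4^m|\mathcal A|$. The third event is that $Y>2\cdot4^m|\mathcal A|e^{\delta n/2}$, and it has probability at most $e^{-\delta n/2}$.

If none of the three events occurs, there are at most $|\mathcal A|+Y$ calls in all. For large $n$, the number of pivots is then at most

$$2n\,|\mathcal A|\left(1+2\cdot4^me^{\delta n/2}\right)\le e^{2\delta n}\le2^{\beta n}.\qquad■$$

For RANDOM-EDGE we need only Lemma 4.2 and the equation $\mathbf 1^Tz=0$ at even vertices.

PROPOSITION **5.2** *There are constants $\eta,\mu>0$ such that, for almost all tournaments, every even vertex of $Q_T$ has outdegree greater than $\eta n$, and the sink has more than $\mu n$ components equal to 1.*

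Proof Assume the conclusion of Lemma 4.2 with $\delta=1$ and $F=\{1,\dots,n\}$. Put $\eta=\mu\rho^2/4$, which is less than $1/40$. At the sink $Kz\ge0$, so $z$ is incompressible and has more than $\mu n$ nonzero components.

The origin has outdegree $n$. Suppose that another even vertex has outdegree at most $\eta n$. Its vector $z$ has sum zero and at most $\eta n$ negative components, so $\|z\|_1\le2\sqrt{\eta n}\,\|z\|$. Set aside the $\lfloor\mu n\rfloor$ components of largest absolute value. Each remaining component is at most $\|z\|_1/(\mu n)$ in absolute value, so the sum of their squares is at most

$$\|z\|_1^2/(\mu n)\le\rho^2\|z\|^2.$$

Thus $z$ is compressible. Then $Kz$ has at least $n/40$ negative components, and so does $w=Kz-\mathbf 1$. This contradicts the assumed bound on the outdegree. ■

Proof of Theorem 1.1, part 2. The sink is odd, so Proposition 5.2 allows us to apply Theorem 3.1 with $r=\eta n/11$ and $L=\lceil2^{r/2}\rceil$. From the origin, the probability of fewer than $L$ pivots is at most $2^{-\mu n}+2^{1-r/2}$. From any vertex other than the sink, it is at most $\frac12+2^{1-r/2}$. Both assertions follow for large $n$, with $c=\eta/33$. ■

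Part 1 of Theorem 1.1 holds with high probability, and we have not proved the same bound for the expectation. The proof also gives no estimate as strong as the bound $e^{2\sqrt n}$ for acyclic cubes. We do not know whether RANDOM-PERMUTATION is polynomial on almost all tournament cubes. The constant $c$ in part 2 is very small, and its best value remains to be found.

Morris recommended RANDOM-PERMUTATION over RANDOM-EDGE on the evidence of one sequence of cyclic cubes. Theorem 1.1 shows that the same preference holds, by an exponential factor, for almost all tournaments.
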